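# The Price of an Inexact Pull-Back: Matching Bounds for Globally Optimal Distortion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Data-driven descent recovers a $d$-dimensional image distortion to accuracy $\epsilon$ from roughly $\kappa^d\log(1/\epsilon)$ warped images, where $\kappa$ is the ratio of the two Lipschitz constants of the distortion manifold. Its key operation is a pull-back, which may have a relative error $\alpha$. We determine how far this bound can be improved by any algorithm that sees images only through their distances. The optimal cost of each additional bit of accuracy is $(1+\alpha\kappa)^{\Theta(d)}$ images, up to factors polynomial in $\kappa$ and $d$. It is therefore polynomial when the pull-back is exact. There is also a one-time cost of $(1+\kappa^2r^2/r_0^2)^{\Theta(d)}$, where $r$ bounds the distortion and the Lipschitz conditions hold up to radius $r_0$. The upper bound holds in every image metric, and counts images rather than arithmetic. The lower bounds are unconditional and use constructed feature metrics. They require $\kappa$ to exceed an absolute constant and $\epsilon/r$ to be polynomially small. The per-bit lower bound also requires $\alpha\kappa d$ to exceed an absolute constant.

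## 1 Introduction

Given a template $T$ and a distorted copy $I_p$, distortion estimation asks for the parameter $p\in\mathbb R^d$. Local optimization can stop at a wrong answer, and nearest-neighbor search needs about $(1/\epsilon)^d$ training images. Tian and Narasimhan [1] found a third way, *data-driven descent*. It finds the nearest training image, pulls the test image back by that image's parameter, and repeats.

Their guarantee rests on two hypotheses. Image distance and parameter distance agree up to a factor $\kappa$ on a ball of radius $r_0$, and the pull-back has relative error $\alpha<1/2$. The resulting bound, $O(\kappa)^d\log(1/\epsilon)$ for fixed $\alpha$, pays an exponential price for every bit of accuracy. They leave the reduction of this factor to future work.

In this work, we determine the best possible bound under these hypotheses, for algorithms that access images through distances. Let $|p|\le r\le r_0$. Up to factors polynomial in $\kappa$ and $d$, the optimal number of images is

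$$
\Big(1+\frac{\kappa^2r^2}{r_0^2}\Big)^{\Theta(d)}\;+\;(1+\alpha\kappa)^{\Theta(d)}\,\log\frac r\epsilon. \tag{1}
$$

The upper bound is Theorem 1. The two lower bounds are Theorems 3 and 4. They hold when $\kappa\ge C$ and $\epsilon\le r(\kappa d)^{-C}$, and the second also needs $\alpha\kappa d\ge C$, for an absolute constant $C$.

In the analysis of [1], the pull-back error only slows the rate of convergence, and exact and inexact pull-backs need the same order of samples. Eqn. (1) shows that the two problems are exponentially far apart. With an exact pull-back, each further bit costs polynomially many images, however many local minima the objective has. With any fixed positive error, each bit costs exponentially many. The transition is at $\alpha\approx1/(\kappa d)$, up to a logarithm.

The saving requires a new algorithm. Even with an exact pull-back, data-driven descent can need $d(\kappa-1)^d\ln(r/\epsilon)$ samples, for every training set that includes the template (Theorem 2).

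Our results have the following scope. **(a)** We count training images and pull-backs together, since each costs one warp. **(b)** We do not charge for arithmetic on parameter vectors, and our algorithm uses an exponential amount of it. **(c)** As in [1], distances may be measured between features, and the lower bounds use this freedom.

## 2 Related Work

**Data-driven descent.** The strongest published improvement of [1] that we know is the hierarchical method of the same authors [2,3]. It needs $O(C_1^d+C_2\log1/\epsilon)$ samples under Lipschitz-type conditions on local patches. Theorem 1 gives an additive bound without any locality when the pull-back is accurate. Theorem 4 shows that, under the original hypotheses with fixed $\alpha>0$, the coefficient of $\log1/\epsilon$ must be exponential.

**Smoothing.** Mobahi, Zitnick and Ma [4] smooth the alignment objective with a Gaussian in parameter space. Vural and Frossard [5] and Buchanan et al. [6] analyze descent for particular transformation and image models. We borrow the smoothing, but never minimize the smoothed objective, which may still have local minima.

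**Query complexity.** Korman, Reichman and Tsur [7] bound the number of pixels read in image matching. Krauthgamer and Lee [8] study nearest-neighbor search with a distance oracle, and Moran and Nesterova [9] study locating a point from approximate distances. These works do not treat the error of a pull-back.

**Lower-bound techniques.** Hiding a random direction by concentration of measure is the method of Singer and Vondrák [10] and Li and Risteski [11] for optimization with erroneous oracles. Our algorithms see the distances between all pairs of images, including exact ones, so the direction must be hidden in a consistent metric. Comparing a run with a fixed reference run, pair by pair, follows Shoup [12]. The nested nets in our final count are a standard tool [13].

## 3 Distortion Model

Let $d\ge2$, and let $|\cdot|$ be the Euclidean norm. Write $I_a$ for the template distorted by $a$, so that $T=I_0$. Write $J_q=H(I_p,q)$ for the test image pulled back by $q$, so that $J_0=I_p$.

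In terms of the constants $L_1,L_2,R$ of [1], put
$$\kappa=L_2/L_1,\qquad \alpha=RL_2.$$
Let $D$ be $L_2$ times the distance between images, or between their features [1, Section 7]. Eqns. (15) and (17) of [1] become

$$
|a-b|\le D(I_a,I_b)\le\kappa|a-b|\qquad(|a|,|b|\le r_0), \tag{2}
$$
$$
D\big(H(I_p,q),I_{p-q}\big)\le\alpha|p-q|\qquad(|p|,|p-q|\le r_0). \tag{3}
$$

We assume $0\le\alpha\le1/2$. The pull-back is *exact* if $H(I_p,q)=I_{p-q}$, as in [1, Section 5].

An algorithm knows $d,\kappa,\alpha$ and $0<\epsilon<r\le r_0$, and starts with $T$ and $J_0$. It may adaptively create images $I_a$ with $|a|\le r_0$ and $J_q$ with $|q|\le2r_0$. It is told the exact distance between every two images it holds. Its *cost* is the number of these images.

Let $N^*$ be the least cost at which a randomized algorithm finds $p$ within $\epsilon$, with probability at least $2/3$, whenever (2), (3) and $|p|\le r$ hold. We abbreviate
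$$\beta=\alpha\kappa,\qquad \mu=\kappa r/r_0,\qquad K=\lceil\log_2(r/\epsilon)\rceil.$$
The letters $c,C$ denote positive absolute constants that may change between uses.

We use the standard estimates for spherical caps. If $u$ is uniform on the unit sphere, $|e|=1$, $z\in\mathbb R^d$ and $0<\theta<1$, then

$$
\frac{(1-\theta^2)^{\frac{d-1}2}}{2d}\le\Pr(\langle u,e\rangle\ge\theta)\le\frac{(1-\theta^2)^{\frac{d-1}2}}2,\qquad \Pr(|u-z|\le\theta)\le\theta^{d-1}. \tag{4}
$$

Our examples are specified by their distances. Appendix C realizes them with an actual template, warps $W(x,p)=x+B(x)p$, the pull-back of [1], and linear features.

## 4 Iterative Algorithm for Distortion Estimation

### 4.1 The Intuition

Think of the distance to the template as a landscape over the parameter space. A training image reveals its height at a known location. A pull-back reveals its height at a location displaced by the unknown $p$. We can therefore measure the displacement between two copies of one landscape, without descending either of them.

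Two facts make this cheap. First, after Gaussian smoothing, one cloud of training images predicts the height near a chosen *probe* for all candidate displacements at once. Second, a few probes distinguish all candidates. To find one, we walk randomly, using as steps the differences between candidates that are still confused. The walk starts low and ends high, so a noticeable fraction of its steps must change the height.

### 4.2 The Algorithm

We describe a step that halves an error bound $|p-\hat p|\le h$, where $h\le r_0/3$. Set

$$
\ell=\min\Big\{\sqrt d,\ \frac{r_0}{12\kappa h},\ \frac{c_0}{\sqrt\beta},\ \frac{c_0}{\beta}\Big\},\qquad c_0=2^{-15}, \tag{5}
$$

omitting the last two entries if $\beta=0$. Measure parameters and distances in units of $h$, and put

$$
t=4\kappa\ell,\quad \sigma=\frac{\ell}{\sqrt d},\quad \theta=\frac1{\sqrt{1+\ell^2}},\quad s=\frac\theta{40},\quad \Lambda=(1+\ell^{-2})^d.
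$$

Assume $t\ge1$. The other case is handled by a grid search in Appendix A.

Define $f(z)=\min\{D(I_z,T),t\}$ for $|z|\le t$, and $f(z)=t$ elsewhere. By (2), $f$ is $\kappa$-Lipschitz on $\mathbb R^d$. So is the smoothed landscape
$$g(z)=\mathbb E f(z+\sigma\xi),\qquad \xi\sim\mathcal N(0,\mathrm{Id}).$$
Let $V$ be an $s/(10\kappa)$-net of the unit ball with $|V|\le(30\kappa/s)^d$.

**Lemma 1 (Finding a probe.)** *Let $P$ be a nonempty set of pairs $(x,x')\in V^2$ with $|x-x'|\ge1/4$. Without creating any image, one can draw a random point $z$ for which the expected fraction of pairs in $P$ satisfying $|g(z+x)-g(z+x')|\ge s$ is at least*
$$\pi_0=\theta^2/(12800\,\kappa^2d\Lambda^2).$$

**Algorithm 1** One halving step

> **Training.** Let $P$ contain all pairs in $V^2$ at distance at least $1/4$. Repeat until $P$ is empty, at most $n_0=\lceil\pi_0^{-1}\ln(30\kappa|V|^2)\rceil$ times:
>
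> 1. Draw a probe $z$ by Lemma 1.
> 2. From one cloud of training images around $z$, compute an estimate $\hat g(z,x)$ of $g(z+x)$ for every $x\in V$.
> 3. Delete from $P$ the pairs with $|\hat g(z,x)-\hat g(z,x')|\ge0.8s$.
>
> **Testing.** For each probe $z$, use pull-backs to compute an estimate $y_z$ of $g(z+p-\hat p)$.
>
> **Output** $\hat p+\hat x$, where $\hat x\in V$ minimizes $\max_z|\hat g(z,x)-y_z|$.

The training phase does not use the test image.

### 4.3 The number of images

**Theorem 1 (Upper bound in every metric.)** *Under (2) and (3), there is a randomized algorithm whose output is always within $\epsilon$ of $p$ and whose expected cost is at most*
$$
(\kappa d)^C\Big[(1+\mu^2)^{Cd}+(1+\beta)^{Cd}K\Big].
$$
*Consequently $N^*$ obeys a bound of the same form.*

Appendix A proves Lemma 1 and Theorem 1. Eqn. (5) explains the two terms. A wide cloud makes $\Lambda$ small, but forces the probes out to distance about $\kappa\ell$. They must stay inside the ball where (2) holds. The pull-back error there, about $\beta\ell$, must also stay below the signal $\theta$.

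## 5 Lower Bounds for the Exact Pull-Back Case

### 5.1 Nearest-neighbor descent

**Theorem 2 (The cost of data-driven descent.)** *For every $\kappa>1$ there is an instance with exact pull-back, satisfying (2) on all of $\mathbb R^d$, with the following property. Suppose a training set contains $T$, and Algorithm 1 of [1] eventually comes within $\epsilon$ of every $p$ with $|p|\le r$. Then the set has at least $d(\kappa-1)^d\ln(r/\epsilon)$ images.*

*Proof* Let $D(I_a,I_b)=\min\{\kappa|a-b|,\ |a|+|b|\}$. This is a metric, the mixed case of the triangle inequality following from $\kappa|a-b|+|b|\ge|a|$. It satisfies (2).

Let $\epsilon<|p|\le r$. Unless some training parameter $a\ne0$ satisfies $\kappa|p-a|\le|p|$, the unique nearest neighbor of $I_p$ is $T$, and the algorithm never moves.

The set $\{p:\kappa|p-a|\le|p|\}$ is a ball of radius $\kappa|a|/(\kappa^2-1)$, on which $|p|\ge\kappa|a|/(\kappa+1)$. Its mass under $|p|^{-d}\,dp$ is at most $v_d(\kappa-1)^{-d}$, where $v_d$ is the volume of the unit ball. These sets must cover a shell of mass $dv_d\ln(r/\epsilon)$. □

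### 5.2 A pleated metric

To defeat all algorithms, we fold the parameter space along a hidden unit vector $u$. Let $\eta$ be the odd function that is $0$ on $[0,1/4]$, is $1$ on $[3/4,\infty)$, and is linear in between. Define
$$
\rho_u(v)=\big|v-\eta(\langle v,u\rangle)u\big|+\min\{4|v|,1\}.
$$
For a cap $\lambda>0$, define two reference functions that do not involve $u$:
$$
\rho^0(z)=\min\big\{|z|+\min\{4|z|,1\},\lambda\big\},\qquad \rho^1(z)=\min\{|z|+1,\lambda\}.
$$

**Lemma 2 (The pleat.)** *The function $\rho_u(a-b)$ is a metric, and $|v|\le\rho_u(v)\le5|v|$. For $i\in\{0,1\}$, the identity $\min\{\rho_u(z+iu),\lambda\}=\rho^i(z)$ holds in each of these cases:*

*(a) $|\langle z,u\rangle|\le1/4$ or $|z|\ge\lambda+1$;*

*(b) $\lambda\le1$, and either $i=0$ or $|z+u|\ge\lambda$.*

*Proof* The map $v\mapsto v-\eta(\langle v,u\rangle)u$ is odd. It is 1-Lipschitz, since its slope along $u$ is $\pm1$. It moves points by at most 1 and fixes those with $|v|\le1/4$. Thus $\rho_u(v)=5|v|$ for $|v|\le1/4$, and $\max\{1,|v|\}\le\rho_u(v)\le|v|+1$ otherwise.

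Let $F(v)$ be the first term of $\rho_u(v)$. Then $F(v+v')\le F(v)+|v'|$. If $|v'|\le1/4$, then $|v'|=F(v')$, and the triangle inequality holds for each of the two terms. The case $|v|\le1/4$ is symmetric. Otherwise
$$\rho_u(v+v')\le F(v)+F(v')+2=\rho_u(v)+\rho_u(v').$$

If $|\langle z,u\rangle|\le1/4$, the fold sends both $z$ and $z+u$ to $z$, and $|z+u|\ge3/4$. This gives the identity. In the remaining cases of (a) and (b), both sides equal $\lambda$. □

### 5.3 The one-time cost

**Theorem 3 (Lower bound with exact pull-back.)** *If $\kappa\ge5$ and $\epsilon\le r/6$, then $N^*\ge\frac12(1+\mu^2)^{cd}$, even for instances with exact pull-back.*

*Proof* Scale so that $r=1$. Let $p=u$ be uniform on the sphere, let $\lambda=10/\mu$, and set
$$D(I_a,I_b)=\tfrac\kappa5\min\{\rho_u(a-b),\lambda\}.$$
The largest distance is $2r_0$, so (2) holds. By averaging, it suffices to consider a deterministic algorithm of cost $N$.

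Run it with reference answers. Two images of the same type, with parameter difference $z$, receive $\frac\kappa5\rho^0(z)$. A pair $(J_q,I_a)$ receives $\frac\kappa5\rho^1(-q-a)$. The images and output of this run do not depend on $u$.

For a fixed pair, the true answer differs from the reference with probability at most $\pi=(1+\mu^2)^{-cd}$. For $\mu\le100$, this follows from Lemma 2(a), (4) and $\lambda+1\le110/\mu$. For $\mu>100$, Lemma 2(b) gives probability at most $\lambda^{d-1}\le\mu^{-(d-1)/2}$.

Hence the true run equals the reference run except with probability $N^2\pi$. The reference output is within $\epsilon$ of $u$ with probability at most $1/6$. Success requires $N^2\pi\ge1/2$. □

For $\mu>2$ there is also an example in the ordinary maximum norm on pixels. Take $T(x_1,x_2)=\max\{2r_0-\kappa|x_1|,0\}$, and shift row $x_2$ by $\langle\xi(x_2),p\rangle$, where $\xi$ is a curve dense in the unit ball. Then $D(I_a,I_b)=\min\{\kappa|a-b|,2r_0\}$. The same argument gives cost at least $\frac12(\mu/2)^{(d-1)/2}$.

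## 6 Lower Bound for the Inexact Pull-Back Case

Theorem 1 shows that an exact pull-back prevents this difficulty from recurring at every scale, because an algorithm can measure a fine displacement from far away. We now use the pull-back error to erase those measurements.

### 6.1 Collapsing two balls

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[3/2,\infty)$. For $s>0$ and $|o|\ge4s$, let
$$
b_s(v)=\chi(|v|/s)\,v,\qquad \Gamma_{s,o}(x)=x-b_s(x)-b_s(x-o).
$$
The map $\Gamma_{s,o}$ is constant on each of the balls of radius $s$ about $0$ and $o$. It moves points by at most $3s/2$. Its first and second derivatives have operator norms at most $A$ and $A/s$, for an absolute constant $A\ge2$.

### 6.2 One pleat at every scale

Assume $\alpha>0$ and $\kappa\ge100A^2$. For this section and Appendix B, set
$$
\theta=\min\{A,\sqrt\beta\},\qquad L=\frac{8\theta}\alpha,\qquad k=\frac\kappa{10A},\qquad \lambda=\frac{4L}k=\frac{320A\theta}\beta,
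$$
$$
m=\frac1{6400\kappa},\qquad M=\frac{32\kappa}\alpha,\qquad \omega=\frac{8m}M.
$$
These choices give
$$
k\ge10A,\quad L\theta\ge16A^2,\quad L\ge16A,\quad M\ge100L,\quad \kappa\omega=\alpha m/4,\quad 2A\omega\le\theta. \tag{6}
$$

Let $u_1,u_2,\dots$ be independent uniform unit vectors, and let $h_j=r\omega^j$. Fix $p_0$ of length $r/2$, and put
$$p_j=p_{j-1}+h_ju_j,\qquad p=\lim_j p_j.$$
Then $|p|\le r$, $|p-p_j|\le2\omega h_j$, and $|p_j|\ge r/4\ge200Mh_1$.

We define a pseudometric $D_j$ for each *level* $j\ge1$, measuring lengths in units of $h_j$. Give each image $X$ a *position* $x$ and a *nominal position* $y$:
$$
x=y=a\quad\text{for }X=I_a,\qquad\quad x=p_j-q,\ \ y=p_{j-1}-q\quad\text{for }X=J_q.
$$
Let $\Psi=\Gamma_{m,p_j}$ and $\Phi=\Gamma_{L,p_{j-1}}$. Let $S(v)=\operatorname{sign}(v)\max\{|v|-\theta,0\}$ be soft thresholding. For a unit vector $e$, put
$$
F_X(e)=\langle\Phi(y),e\rangle+S\big(\langle\Phi(x)-\Phi(y),e\rangle\big).
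$$
Define
$$
\mathrm{near}(X,X')=k\min\{\rho_{u_j}(\Psi(x)-\Psi(x')),\lambda\},
$$
$$
\mathrm{far}(X,X')=\min\Big\{\max_{|e|=1}|F_X(e)-F_{X'}(e)|,\ M\Big\}.
$$
In the original units, let $D_j=h_j\max\{\mathrm{near},\mathrm{far}\}$.

At level 0, use the positions $a$ and $p_0-q$, and let $D_0=|\Gamma_{mr,p_0}(x)-\Gamma_{mr,p_0}(x')|$. Finally, set
$$D=2\sup_{j\ge0}D_j.$$
For $p'\ne p$, the image $H(I_{p'},q)$ is given the same distances as $I_{p'-q}$.

The pleat hides $u_j$ at short range. At long range, the threshold hides it, and this is what uses up the permitted error $\alpha$. The collapsed balls remove the error at $q=0$ and $q=p$, where a real pull-back is exact.

### 6.3 The cost of every bit

**Theorem 4 (Lower bound with inexact pull-back.)** *There are absolute constants $c,C>0$ such that, if $\kappa\ge C$, $\alpha\kappa d\ge C$ and $\epsilon\le r(\kappa d)^{-C}$, then*
$$
N^*\ge c\,(1+\alpha\kappa)^{cd}\,\frac{\log(r/\epsilon)}{\log(\kappa d)}.
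$$

The proof is in Appendix B. It shows that every level needs exponentially many images, and that an image can serve only a constant number of levels on average.

## 7 Conceptual comparisons with previous methods

**Methods without a pull-back.** A generative method may synthesize images adaptively near its current estimate. This cannot replace the pull-back.

**Corollary 1** *Let $\kappa\ge C$ and $\epsilon\le r(\kappa d)^{-C}$. An algorithm that never pulls back needs $c\,\kappa^{cd}\log(r/\epsilon)/\log(\kappa d)$ images, even on instances that have an exact pull-back and satisfy (2) everywhere.*

*Proof* Take the construction of Section 6 with $\alpha=1/2$. Keep the metric on the images $I_a$, and make the pull-back exact. By Lemma 3 below, (2) holds everywhere and $D(J_0,I_p)=0$. The algorithm therefore sees the same distances as in the proof of Theorem 4. □

When $r_0\ge\kappa\sqrt d\,r$, Theorem 1 solves these instances, and that of Theorem 2, with $(\kappa d)^CK$ images.

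**The boundary of the curse of dimensionality.** Suppose $\kappa\ge C$ and $\epsilon\le r(\kappa d)^{-C}$, with $\kappa$ and $K$ polynomially bounded in $d$. By Theorems 1, 3 and 4, $N^*$ is polynomial in $d$ if and only if
$$
\alpha=O\Big(\frac{\log d}{\kappa d}\Big)\qquad\text{and}\qquad \frac r{r_0}=O\Big(\frac1\kappa\sqrt{\frac{\log d}d}\Big).
$$

## 8 Limitations and Future Work

The constants in the exponents of (1) are not determined. When $\alpha\kappa d<C$, the cost per bit is polynomial, and we claim no lower bound in $\epsilon$.

Algorithm 1 enumerates a net, so it saves warps but does not run in polynomial time. The lower bounds do not cover algorithms that inspect individual pixels or exploit local bases. The features behind Theorem 4 are built for the proof. Whether the same threshold holds for the $\ell_2$ distance on pixels is left open.

## Appendix A: Proof of the upper bound

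We use the notation of Section 4.2. Put $\tau=\ell^{-2}$. Let $\gamma$ and $\gamma_1$ be the centered Gaussian densities with covariances $\sigma^2\mathrm{Id}$ and $(1+\tau)\sigma^2\mathrm{Id}$. For $|x|\le1$, completing the square gives

$$
\int\frac{\gamma(\zeta-x)^2}{\gamma_1(\zeta)}\,d\zeta=\Big(\frac{1+\tau}{\sqrt{1+2\tau}}\Big)^d\exp\frac{d\tau|x|^2}{1+2\tau}\le\Lambda^{3/2}, \tag{7}
$$

where we used $\tau/(1+\tau)\le\ln(1+\tau)$.

### Proof of Lemma 1

Since $1-\theta^2=1/(1+\tau)$, averaging (4) over $P$ gives a unit vector $e$ for which
$$P_e=\{(x,x')\in P:\langle x-x',e\rangle\ge\theta/4\}$$
contains at least a fraction $\Lambda^{-1/2}/(2d)$ of $P$.

Let $n=\lceil4t/\theta\rceil\le5t/\theta$. Draw independent uniform pairs $(x_1,x_1'),\dots,(x_n,x_n')$ from $P_e$, and put $Z_j=\sum_{i\le j}(x_i-x_i')$. The probe is
$$z=Z_j+\zeta,$$
where $j$ is uniform in $\{0,\dots,n-1\}$ and $\zeta\sim\gamma_1$, both drawn independently.

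To analyze it, let $Y_i=Z_i+\sigma\xi$. We have $f(0)=0$, and $f(Z_n)=t$ because $\langle Z_n,e\rangle\ge t$. Since $f$ is $\kappa$-Lipschitz,
$$
\mathbb Eg(Y_n)-\mathbb Eg(Y_0)\ge t-2\sqrt2\,\kappa\ell\ge t/4.
$$
So $g(Y_{j+1})-g(Y_j)$ has mean at least $\theta/20=2s$. It never exceeds $2\kappa$, and hence it is at least $s$ with probability at least $s/(2\kappa)$.

Write $(x,x')=(x_{j+1},x'_{j+1})$. We have shown that the event
$$g(Z_j+\zeta+x)-g(Z_j+\zeta+x')\ge s$$
has probability at least $\theta/(80\kappa)$ when $\zeta=\sigma\xi-x'$. By Cauchy–Schwarz and (7), it has probability at least $(\theta/80\kappa)^2\Lambda^{-3/2}$ when $\zeta\sim\gamma_1$ independently. In that case $(x,x')$ is uniform in $P_e$ and independent of $z$. Multiplying by $|P_e|/|P|$ proves the lemma. □

### Proof of Theorem 1

We first show that a halving step with $h\le r_0/3$ succeeds with probability at least $1-1/(10\kappa)$, at cost

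$$
(\kappa d)^C\Big[\Big(1+\frac{\kappa^2h^2}{r_0^2}\Big)(1+\beta)\Big]^{Cd}. \tag{8}
$$

Suppose first that $t\ge1$, and let $x^*=p-\hat p$.

**Training estimates.** For $\zeta\sim\gamma_1$, the variable $f(z+\zeta)\gamma(\zeta-x)/\gamma_1(\zeta)$ has mean $g(z+x)$. By (7), its second moment is at most $t^2\Lambda^{3/2}$. One training image evaluates it for all $x$ at once. Take medians of means, with
$$Ct^2s^{-2}\Lambda^{3/2}\ln(30\kappa n_0|V|)$$
samples per probe. Except with probability $1/(30\kappa)$, all the estimates $\hat g(z,x)$ are then accurate to $s/10$.

A round with accurate estimates deletes every pair whose true values differ by at least $s$. By Lemma 1, the probability that all estimates are accurate but $P$ remains nonempty is at most $|V|^2(1-\pi_0)^{n_0}\le1/(30\kappa)$.

**Test estimates.** To evaluate $f(x^*+v)$, return $t$ if $|v|>t+1$, which is exact. Otherwise return $\min\{D(J_{\hat p-v},T),t\}$. In the latter case $|x^*+v|\le3t\le r_0/h$, so (2) and (3) apply. The error is at most
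$$
3\alpha t=12\beta\ell\le12\theta(\beta\ell+\beta\ell^2)\le24c_0\theta\le s/20.
$$
Average over $Ct^2s^{-2}\ln(30\kappa n_0)$ draws of $v=z+\sigma\xi$. By Hoeffding's inequality, all the $y_z$ are accurate to $s/10$, except with probability $1/(30\kappa)$.

**Correctness.** Suppose none of these three failures occurs. Let $x^\circ\in V$ be nearest to $x^*$. Then $|\hat g(z,x^\circ)-y_z|\le0.3s$ for every probe. By the choice of $\hat x$,
$$|\hat g(z,\hat x)-\hat g(z,x^\circ)|\le0.6s$$
for every probe. The pair $(\hat x,x^\circ)$ was therefore never deleted, so it was never in $P$. Thus $|\hat x-x^\circ|<1/4$, and $|\hat x-x^*|\le1/2$.

**Cost.** Since $t\le4\kappa\sqrt d$ and $\theta\ge(d+1)^{-1/2}$, the cost is at most $(\kappa d\Lambda)^C$. This implies (8), by (5), $(1+1/d)^d\le e$, and Bernoulli's inequality $1+av\le(1+v)^a$ for $a\ge1$.

**The case $t<1$.** The minimum in (5) must then be one of its last two entries, which forces $\beta\ge c\kappa$. Pull back by $\hat p+x$ for every $x$ in a $1/(8\kappa)$-net of the unit ball, and keep the result closest to $T$. By (2) and (3),
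$$
|p-q|/2\le D(J_q,T)\le2\kappa|p-q| \tag{9}
$$
whenever $p-q$ lies in the ball where they hold. So the new error is at most $1/2$. The cost is at most $(24\kappa)^d\le(1+\beta)^{Cd}$, which proves (8) in this case.

**Iteration.** Return to the original units. If $r>r_0/3$, first take the nearest neighbor of $I_p$ over an $r_0/(3\kappa)$-net of the ball of radius $r_0$. This reduces the error to $r_0/3$, at cost $(9\kappa)^d\le(1+\mu^2)^{Cd}$.

Given a valid error bound $h\le r_0/3$, run $\lceil\log_2 8\kappa\rceil\le5\kappa$ successive halving steps, obtaining $q$. Accept if $D(J_q,T)\le h/4$. Otherwise repeat from the old estimate with fresh randomness. An attempt that requests an inadmissible image is also rejected.

In every completed attempt, $|p-q|\le3h\le r_0$. So by (9), acceptance certifies $|p-q|\le h/2$. With probability at least $1/2$ all the steps succeed. Then $|p-q|\le h/(8\kappa)$, and the attempt is accepted.

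At most $K$ acceptances are needed. Once $h\le r/(\kappa\sqrt d)$, the first factor inside the brackets of (8) contributes only a constant. For the $O(\log\kappa d)$ earlier values of $h$, bound the product by the sum of the squares of its factors. Summing gives the expected cost, and Markov's inequality gives the bound on $N^*$. □

## Appendix B: Proof of Theorem 4

We use the notation of Section 6. The *true position* of $I_a$ is $a$, and that of $J_q$ is $p-q$.

### B.1 The hypotheses hold

**Lemma 3** *The distance $D$ is at least the distance between true positions. It satisfies (2) and (3) everywhere, and $D(J_0,I_p)=0$.*

The first assertion gives the one-sided Lipschitz condition [1, Eqn. (16)] on all these images.

*Proof* For $I_a$ and $I_b$, we have $\mathrm{near}\le5Ak|a-b|=\frac\kappa2|a-b|$, while $\mathrm{far}$ and $D_0$ are at most $A|a-b|$. This gives the upper bound in (2).

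Let two true positions be at distance $\delta$, in units of $h_j$.

- If $8m\le\delta\le8L$, then $|\Psi(x)-\Psi(x')|\ge\delta-4\omega-3m\ge\delta/2$. Hence $\mathrm{near}\ge\delta/2$.
- If $8L\le\delta\le M$, then $\mathrm{far}\ge\delta-4-3L-2A\ge\delta/2$.

Since $Mh_j=8mh_{j-1}$, these ranges cover $(0,8mr]$. The first estimate, applied to $D_0$, covers all larger distances. This proves the first assertion.

For (3), compare $J_q$ with $I_{p-q}$ at level $j$. Their positions differ by at most $2\omega$. Thus $\mathrm{near}\le\kappa\omega=\alpha m/4$. It vanishes if $|p-q|\le m/2$, since both positions then lie in a collapsed ball. The same holds for $D_0$.

Next, $F_{J_q}(e)$ is within $\theta$ of $\langle\Phi(x),e\rangle$. Thus $\mathrm{far}\le\theta+2A\omega\le\alpha L/4$, and it vanishes if $|p-q|\le L/2$. Every level therefore contributes at most $\frac\alpha2|p-q|$, which proves (3).

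If $q=0$, all the relevant positions lie in the collapsed balls about $p_j$ and $p_{j-1}$, so every level contributes zero. □

### B.2 Good pairs reveal nothing

Fix a level $j\ge1$ and all $u_i$ with $i\ne j$. Write $u=u_j$, and use units of $h_j$.

A pair is *mixed* if it consists of a pull-back, listed first, and a training image. We regard $T$ as a training image and $J_0$ as a pull-back. For any pair, put
$$z=y-y',\qquad w=\Phi(y)-\Phi(y'),\qquad \hat w=w/|w|\quad(w\ne0).$$
These do not depend on $u$. Call the pair *good* if it satisfies (G1) and, when $\lambda>1/8$, also (G2) and (G3). Otherwise call it *bad*.

- **(G1)** If the pair is mixed, then $|z+u|>200m+\min\{\lambda,1/8\}$.
- **(G2)** Either $|z|\ge\lambda+2$ or $|\langle z,u\rangle|\le1/8$.
- **(G3)** If $L\le|w|\le M+2A$, then $|\langle\Phi'(y)u,\hat w\rangle|\le\theta/4$ and $|\langle\Phi'(y')u,\hat w\rangle|\le\theta/4$. Here $\Phi'$ is the derivative.

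**Lemma 4** *There is a reference function $D^\circ$ on pairs, independent of $u$, with the following property. If a collection of images contains $T$ and $J_0$, and all its pairs are good, then $D=D^\circ$ on it.*

*Proof* Apply (G1) to $(J_0,I_a)$ and $(J_q,T)$. Every image in the collection then satisfies the relevant one of
$$
|a-p_j|>200m,\qquad |p_j-q|>200m. \tag{10}
$$
We express each level by a formula that does not involve $u$. The levels $i<j$ already have this form.

**Levels $i>j$.** All positions and centers at these levels are within $2\omega$ of the corresponding level-$j$ positions and of $p_j$. The collapse terms have supports of radius at most $2L\omega\le m$. By (10), the terms centered near $p_j$ vanish on training images, and the terms centered at $0$ vanish on pull-backs.

For two training images, the resulting formula does not contain $u$. For two pull-backs, changing $u$ translates all the collapsed positions by one vector, which cancels. For a mixed pair, (G1) shows that the uncapped far term is at least
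$$200m-(2+3L+A)\omega\ge8m=M\omega$$
in units of $h_j$. It therefore reaches its cap, and $D_i=Mh_i$.

**Level $j$, near term.** By (10),
$$\Psi(a)=a-b_m(a),\qquad \Psi(p_j-q)=y+u-b_m(-q).$$
So $\Psi(x)-\Psi(x')=\tilde z+\iota u$, where $\iota=1$ for mixed pairs and $\iota=0$ otherwise. The vector $\tilde z$ does not involve $u$, and $|\tilde z-z|\le3m$.

If $\lambda>1/8$, apply (G2) and Lemma 2(a). Otherwise apply (G1) and Lemma 2(b). In both cases $\mathrm{near}=k\rho^\iota(\tilde z)$.

**Level $j$, far term.** Let $\Delta=\Phi(x)-\Phi(y)$ and $\Delta'=\Phi(x')-\Phi(y')$. Both have length at most $A$, and
$$
F_X(e)-F_{X'}(e)=\langle w,e\rangle+S(\langle\Delta,e\rangle)-S(\langle\Delta',e\rangle). \tag{11}
$$
If $\lambda\le1/8$, then $\theta=A$, since $\theta=\sqrt\beta\le A$ would give $\lambda\ge320$. The thresholded terms vanish, and $\mathrm{far}=\min\{|w|,M\}$. For $\lambda>1/8$ there are three cases.

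*Case 1: $|w|>M+2A$.* Then $\mathrm{far}=M$.

*Case 2: $L\le|w|\le M+2A$.* The vector $\Delta$ is either zero or, by Taylor's theorem, within $A/(2L)\le\theta/4$ of $\Phi'(y)u$. By (G3), $|\langle\Delta,\hat w\rangle|\le\theta/2$. The same holds for $\Delta'$. Thus (11) equals $|w|$ at $e=\hat w$.

For any $e$, (11) is at most the largest of the numbers $|w+\Delta^*|-n\theta$, where $\Delta^*$ is a sum of $n\in\{0,1,2\}$ of the vectors $\Delta,-\Delta'$. By (6),
$$
|w+\Delta^*|\le|w|+\langle\hat w,\Delta^*\rangle+\frac{|\Delta^*|^2}{2|w|}\le|w|+\frac{n\theta}2+\frac{n^2A^2}{2L}\le|w|+n\theta.
$$
Since (11) is odd in $e$, we get $\mathrm{far}=\min\{|w|,M\}$.

*Case 3: $|w|<L$.* We show that $\mathrm{far}\le\mathrm{near}$, so the far term plays no role. Since $\mathrm{far}\le L+2A\le k\lambda$, it suffices to prove $\mathrm{far}\le k(|\tilde z|+\iota)$.

- If $|z|\ge1$, then $\mathrm{far}\le3A|z|\le k|\tilde z|$.
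- If $|z|<1$ and the pair is mixed, then $\mathrm{far}\le3A\le k$.
- If $|z|<1$ and the pair is not mixed, then $\mathrm{far}\le|w|+|\Delta-\Delta'|\le3A|z|$. This suffices when $\tilde z=z$. When $\tilde z\ne z$, one of $x,x'$ is within $2m$ of $0$ or $p_j$. Then $x,y,x',y'$ lie in one ball on which $\Phi$ is constant, so $\mathrm{far}=0$.

The choice among these formulas does not depend on $u$. Together they define $D^\circ$. □

### B.3 Bad pairs are rare

Call a pair *active* if $1/8\le|z|\le2M$. Inactive pairs are always good. Conditions (G1) and (G2) are immediate, and (G3) is vacuous because $|z|-3L\le|w|\le A|z|$.

A *perturbation* of a pair replaces each image by one of the same type whose nominal position is within $200m$.

**Lemma 5** *For a fixed pair, the probability over $u$ that it has a bad perturbation is at most $\pi=4(1+\beta)^{-cd}$.*

*Proof* A perturbation changes $z$ by at most $400m\le1/16$.

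If it violates (G1), then
$$|z+u|\le600m+\min\{\lambda,1/8\}\le\min\{1/4,C/\beta\}.$$
By (4), this has probability at most $(1+\beta)^{-cd}$.

Now let $\lambda>1/8$. Then $\beta<2560A^2$, so $\theta^2\ge c\beta$. Also $\lambda+3\le25\lambda\le C/\sqrt\beta$.

A violation of (G2) implies $|z|\le\lambda+3$ and $|\langle z,u\rangle|\ge1/16$. This has probability at most $e^{-c\beta d}$.

If a perturbation violates (G3), its vector $w$ has length at least $L$, so the original $w$ is nonzero. The perturbation changes $\hat w$ by at most $800Am/L$ and the derivative of $\Phi$ by at most $200Am/L$. The inner products in (G3) change by at most $1000A^2m/L\le\theta/8$. So one of two fixed vectors, each of length at most $A$, has inner product at least $\theta/8$ with $u$ in absolute value. This has probability at most $2e^{-c\beta d}$.

Finally, $e^{-\beta}\le(1+\beta)^{-1}$. □

### B.4 Counting images

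By averaging, fix a deterministic algorithm of cost $N$ that succeeds with probability at least $2/3$ over $(u_i)$.

**Each level needs many images.** For level $j$, examine the pairs in the order in which they become available, and stop just before the first bad pair. At each active pair, *mark* each of its images, unless a marked image of the same type already has nominal position within $200m$. Let $n_j$ be the number of marks.

Let $n=\lfloor(6\pi)^{-1/2}\rfloor$, and suppose $h_j\ge6\epsilon$. Condition on all $u_i$ with $i\ne j$. Run the algorithm with the answers $D^\circ$, extending it arbitrarily within its budget if these are inconsistent. Apply the marking rule to this reference run without stopping. Its marks and output do not depend on $u_j$.

By Lemma 5 and (4), each of the following has probability at least $5/6$:

- No pair among the first $n$ reference marks has a bad perturbation.
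- The reference output is farther than $\epsilon$ from $p$.

With overall probability at least $1/3$, both hold and the real run succeeds. The two runs then differ, so by Lemma 4 the real run has a bad pair. They create the same images up to and including the first such pair.

That pair is active. After at most two more marks, it would be a perturbation of a pair of marks. Hence $n_j+2>n$ on this event, and
$$
\mathbb E\,n_j\ge(n-1)/3. \tag{12}
$$

**The levels share few images.** We show that $\sum_jn_j\le4N$ in every run. Return to the original units, and let $Z$ be the set of true positions of the images.

Level-$j$ marks of one type are more than $200mh_j$ apart. Each belongs to a good active pair, so it has a partner in $Z$ at distance between $150mh_j$ and $3Mh_j=24mh_{j-1}$.

Choose nested sets $Y_0\subseteq Y_1\subseteq\dots\subseteq Z$, where $Y_j$ is maximal with pairwise distances greater than $60mh_j$. Send each point of $Z$ to a nearest point of $Y_j$, its *representative*. Marks of one type have distinct representatives. A mark and its partner also have distinct representatives, at distance at most $30mh_{j-1}$.

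If the representative of a mark lies in $Y_{j-1}$, that of its partner must therefore lie in $Y_j\setminus Y_{j-1}$. The latter determines the former, since at most one point of $Y_{j-1}$ is within $30mh_{j-1}$ of it. So there are at most $2|Y_j\setminus Y_{j-1}|$ marks of each type. Summing over both types and all levels gives $\sum_jn_j\le4|Z|\le4N$.

**Conclusion.** When $\beta d\ge C$, the quantity $(1+\beta)^d\ge1+\beta d$ is large, so $n-1\ge c(1+\beta)^{cd}$. Also
$$1/\omega=25600\kappa^2/\alpha\le25600\kappa^3d.$$
Hence at least $c\log(r/\epsilon)/\log(\kappa d)$ levels satisfy $h_j\ge6\epsilon$. Summing (12) over these levels proves Theorem 4. □

## Appendix C: Realizing the examples by images

Let $T(x_1,x_2)=\cos x_1+\sin x_1$. Choose a smooth curve $x_2\mapsto(\xi(x_2),\zeta(x_2))$ that is dense in a small cube about the origin of $\mathbb R^{2d}$. Sinusoids with rationally independent frequencies will do. Take the cube small enough that $|\langle\zeta,q\rangle|\le1/2$ for $|q|\le2r_0$. Define
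$$
W(x,p)=\big(x_1+\langle\xi(x_2),p\rangle+x_1\langle\zeta(x_2),p\rangle,\ x_2\big).
$$
This has the form $x+B(x)p$. As in [1], let $I_p=T\circ W(\cdot,p)$ and $H(I,q)=I\circ W(\cdot,q)^{-1}$.

On the column $x_1=0$, the image $H(I_p,q)$ equals $\cos\langle\xi,v\rangle+\sin\langle\xi,v\rangle$, where
$$
v=v_{p,q}(\zeta)=p-q\,\frac{1+\langle\zeta,p\rangle}{1+\langle\zeta,q\rangle}.
$$
At $\zeta=0$, this function has value $p-q$ and derivative $-q(p-q)^{\mathsf T}$. So distinct pairs with $p\ne q$ give distinct nonzero analytic functions, while $p=q$ gives zero and the image $T$.

A finite linear relation among these images extends by density to the whole cube. For generic $\zeta$ the frequencies $v$ are distinct, and the corresponding functions of $\xi$ are linearly independent. Hence $T$ and the images $H(I_p,q)$ with $p\ne q$ are linearly independent. This family includes $I_p=H(I_p,0)$.

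Let $D$ be the pseudometric of Section 6. By Lemma 3, it respects the only coincidences among these images, namely $H(I_p,0)=I_p$ and $H(I_p,p)=T$. The Kuratowski map
$$\phi(X)=\big(D(X,Y)-D(T,Y)\big)_Y$$
satisfies $\|\phi(X)-\phi(X')\|_\infty=D(X,X')$. By independence, it extends to a linear feature map on images.

For the examples with exact pull-back, take $\zeta\equiv0$. Then $H(I_p,q)=I_{p-q}$, the images $I_a$ are linearly independent, and the same feature map realizes any metric on them. □
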